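# Truthful-in-Expectation Auctions from Any Feed Generator: Quasi-Polynomial Bayesian Reductions with Additive Loss and No Free Disposal

Claude

*Autonomous unpublished manuscript*

## Abstract

Feed generators that read the bids can usually be manipulated. Maximal-in-range transformers prevent this by hiding the bids from the generator, which limits welfare when there are many advertisers. We show that the bids need not be hidden.

Suppose $n$ advertisers have independent types from known priors. Each has at most $k$ types and an arbitrary benefit in $[0,1]$ for every feed. We convert any generator into a randomized mechanism that is exactly dominant-strategy truthful in expectation and loses at most $\epsilon n$ in expected advertiser welfare. The running time is quasi-polynomial in $n$ for fixed $k$ and $\epsilon$. The mechanism displays only unedited outputs of the generator, so it allows arbitrary externalities and feasibility constraints.

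For per-click bidders with arbitrary known independent priors, we prove more. In time $\exp(\mathrm{poly}(\log n,1/\epsilon))$, we reproduce every advertiser's ironed interim click curve within $\epsilon$ in $L_1$. This is an approximate, algorithmic form of the equivalence between Bayesian and dominant-strategy implementation.

## 1 Introduction

The benefit of an ad depends on the feed around it, so platforms would like to generate whole feeds with a learned model. Such a model must also run an auction. Elahi et al. [1] measure regret of about 10% of advertiser utility in two bid-aware generators. Their alternative, MIRT, generates $K$ feeds without seeing the bids and runs VCG over them. They use bid-aware beam search only as a benchmark, because it has no truthful transfers.

Hiding the bids has a cost. Suppose $n$ advertisers have independent benefits in $[0,1]$. By Hoeffding's lemma, the best of $K$ bid-independent feeds exceeds the best fixed feed by at most $\sqrt{(n\ln K)/2}$ in expected welfare. A bid-aware generator can gain linearly in $n$. For example, if each of $n/2$ slots is contested by two advertisers with uniform benefits in $\{0,1\}$, reading the bids gains $n/8$. Matching this takes an exponentially large range.

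This raises the question of whether a bid-aware generator can itself be made exactly truthful. The obvious repair is to withhold an ad whenever a higher bid would have received fewer clicks. That repair needs *free disposal*, which permutation externalities take away. Removing an ad can change its neighbors' click rates and create new violations, and the shorter feed may be infeasible.

**Our Contributions.** In Section 2, we describe a model with no assumptions on feasible feeds or externalities. In Section 3, we give a transformation that never edits a feed. In Section 4, we state its two guarantees. Both assume known independent priors, and both give exact truthfulness in expectation at every report profile.

- Theorem 1 covers advertisers with $k$ types and arbitrary bounded preferences over whole feeds. It loses at most $\epsilon n$ in advertiser welfare and takes quasi-polynomial time for fixed $k$ and $\epsilon$.
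- Theorem 2 covers per-click bidders, including those with continuous priors. It approximately preserves each ironed interim click curve in time $\exp(\mathrm{poly}(\log n,1/\epsilon))$.

Feeds are abstract outcomes in our model, so the theorems also apply to public projects and other social choice problems with transfers.

### 1.1 Related Work

**Bayesian reductions.** Hartline and Lucier [2] convert any single-parameter algorithm into a Bayesian incentive compatible (BIC) mechanism with nearly the same expected welfare. This was extended to multi-parameter types in [3, 4, 5]. These reductions are faster than ours, but their incentive guarantee averages over truthful opponents. Theorem 1 is a dominant-strategy counterpart for small type spaces.

**Limits of dominant-strategy reductions.** Chawla, Immorlica and Lucier [6] rule out efficient reductions that preserve worst-case approximation. Gergatsouli, Lucier and Tzamos [7] prove multiplicative lower bounds on the loss in expected welfare. Their bounds cover maximal-in-distributional-range mechanisms and a buyer with exponentially many types. Banihashem, Hajiaghayi and Lucier [8] show that, for some $c>0$, an expected loss below $cn^{9/50}$ requires $\exp(\Omega(n^{1/100}))$ queries, even with two values per agent and free disposal. We show that a loss of $\epsilon n$ is much cheaper, even without free disposal.

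**Equivalence theorems.** Manelli and Vincent [9] and Gershkov et al. [10] show that, with independent one-dimensional types and linear utilities, each BIC mechanism has an equivalent dominant-strategy mechanism. The general construction in [10] minimizes a quadratic function of the entire, exponentially large allocation table. Whitmeyer [11] shows that exact equivalence fails in general beyond a scalar type index.

**Techniques we build on.** Our quadratic potential comes from [10], and prior-preserving reassignment of types comes from [2, 3, 4]. Mixing in a strictly truthful rule to absorb errors appears in [2, 12]. We also use multiplicative weights [13], hypercontractivity [14], and the exponential envelope from smooth sensitivity [15].

## 2 Model and Preliminaries

Fix a user context, $n\ge2$ advertisers, and an arbitrary set $\mathcal X$ of feasible feeds. A *generator* $G$ maps reports to a random feed. For a function $f$ on feeds and a lottery $y$, we write $f(y)$ for its expectation.

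### 2.1 Bidder Models

**General model.** Advertiser $i$ has a type $t_i\in[k]$, where $k\ge 2$. Types are drawn independently from explicitly given distributions $\pi_i$. Her benefit is a known function $v_i(t_i,x)\in[0,1]$, so her preferences over surrounding content may be part of her private type. Put $W_i(G)=\mathbb E\,v_i(t_i,G(t))$ and $W(G)=\sum_iW_i(G)$.

**Click model.** Advertiser $i$ has benefit $b_iq_i(x)$, where the known click rate $q_i(x)\in[0,1]$ depends arbitrarily on the feed. The $b_i\geq0$ are independent with distributions $F_i$. We can evaluate $F_i$, its left limits, and its quantile function $F_i^{-1}$.

The *interim curve* $g_i(u)$ is her expected click rate under $G$ when she bids $F_i^{-1}(u)$ and the other bids follow the prior. The *ironed curve* $\bar g_i$ is the derivative of the greatest convex minorant of $u\mapsto\int_0^ug_i$. If $G$ is the allocation rule of a BIC mechanism, then $\bar g_i=g_i$ almost everywhere.

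### 2.2 Transformations and Transfers

A *transformation* has a training stage, which sees no reports, and a serving stage, which chooses a feed and transfers. It may display only a feed that $G$ has returned to it.

Running time covers both stages and is worst-case over reports and coins. Calls to $G$, evaluations of the given functions, arithmetic operations and uniform random draws each cost one unit.

Utility is benefit minus transfer. A mechanism is *DSIC* if truthful reporting maximizes expected utility for every fixed profile of opposing reports. The expectation is over the serving-stage coins only. It is *individually rational* (IR) if this expected truthful utility is always nonnegative.

## 3 From a Generator to a Mechanism

### 3.1 Cells, tests and rotations

We map each report to a *cell* $z_i$. A cell is a set of types in the general model and an interval of quantiles in the click model. Each advertiser has at most $k$ cells, each of probability at least $\mu$. We write $\pi$ for the product law of $z$.

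A *rule* $M$ maps $z$ to a lottery over feeds. The *base rule* $A$ draws reports from the prior conditioned on $z$ and runs $G$.

Advertiser $i$ has a family $\mathcal F_i$ of at most $k$ functions $\mathcal X\to[0,1]$. A *test* $\phi$ for $i$ consists of distinct cells $c_1,\dots,c_\ell$, with $\ell\ge2$, and functions $f_1,\dots,f_\ell\in\mathcal F_i$. With cyclic indices, its value is
$$
\Delta_\phi(M;z_{-i})=\frac1\ell\sum_{j=1}^{\ell}\Big[f_j\big(M(c_j,z_{-i})\big)-f_j\big(M(c_{j+1},z_{-i})\big)\Big].\tag{1}
$$

In the general model, there is a test for every sequence of types $a_1,\dots,a_\ell$ in distinct cells, with $a_j\in c_j$ and $f_j=v_i(a_j,\cdot)$. In the click model, there is a test for every two adjacent cells, with $c_1$ the higher cell, $f_1=q_i$ and $f_2=0$. Let $J\geq1$ bound the total number of tests.

Three facts follow directly from (1).

- **(T1)** $\Delta_\phi$ is linear in $M$ and has an unbiased estimator in $[-1,1]$ that uses at most $k$ runs of $M$.
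- **(T2)** $\Delta_\phi=0$ if $M$ ignores $z_i$.
- **(T3)** Changing each $M(c_j,z_{-i})$ by at most $\xi$ in total variation changes $\Delta_\phi$ by at most $2\xi$.

A *rotation* along $\phi$ with weight $\alpha(z_{-i})\in[0,1]$ is the following random map on profiles. If $z_i=c_j$, it replaces $z_i$ by $c_{j+1}$ with probability $\mu\alpha(z_{-i})/(2\pi_i(c_j))$. Otherwise it does nothing.

### 3.2 Training algorithm

The construction takes a number $\gamma\in(0,1]$ and two auxiliary rules $A_0$ and $D$. For every test, they should satisfy
$$
\mathbb E_{z_{-i}}\Delta_\phi(A_0;z_{-i})\ge\gamma,\tag{2}
$$
$$
\Delta_\phi(D;z_{-i})\ge\gamma/n\quad\text{for every }z_{-i}.\tag{3}
$$
Appendices B and C construct the cells and these two rules. For an integer $Q\ge3$, set
$$
\tau=\frac{\epsilon\gamma}{4n},\qquad \rho=\frac\gamma4\sqrt{\frac\mu Q},\qquad \theta=\frac{\epsilon\rho\gamma}{12},\qquad r=\Big\lceil\frac{4\ln(1/\tau)}{\theta}\Big\rceil .
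$$
Choose the least such $Q$ for which
$$
3J(n/\mu)^r\,2^{-Q}\le\epsilon.\tag{4}
$$
Since $r$ grows only as $\sqrt Q$, this $Q$ exists and is polynomial in $\Lambda=k\log(2nJ)/(\epsilon\gamma\mu)$. Finally, set
$$
S=\lceil Q/\theta^2\rceil,\qquad \eta=\theta2^{-S},\qquad N=1+\lceil16nk/(\mu\gamma\theta^2\eta)\rceil .
$$

We build rules $M_1,\dots,M_S$ in order. In round $s$, test $\phi$ has weight
$$
\alpha(z_{-i})=\prod_{s'<s}\frac{1-\theta\Delta_\phi(M_{s'};z_{-i})}{2}.\tag{5}
$$
By (T1), independent runs of the earlier rules produce a coin with exactly this bias. The coin does not depend on $z_i$. Round $s$ starts from $M=A$ and repeats two steps.

1. For every test, estimate $\mathbb E[\alpha(\Delta_\phi(M)+\theta)]$ within $\eta/4$.
2. If some estimate is below $-\eta/2$, replace $M$ by the rule that first applies a rotation along that test and then runs $M$.

The rotation has weight $\alpha$ in the general model. In the click model it has a compensated weight, given in Appendix C. The round ends when no estimate is below $-\eta/2$, or after $N$ rotations. Its final rule is $M_s$.

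Let $\bar M$ be the uniform mixture of $M_1,\dots,M_S$. Let $M_0$ keep each cell independently with probability $\rho$, resample the others from the prior, and run $A_0$. The *candidate rule* is
$$
C=(1-\epsilon)\bar M+\epsilon M_0 .
$$

### 3.3 Serving algorithm

Let $\operatorname{mar}(z)$ be the least value of $\Delta_\phi(C;z_{-i})$ over all advertisers and tests, or $1$ if there are no tests. Let $\psi(z)$ be $\operatorname{mar}(z)/\theta-1$ clipped to $[\tau,1]$. Using Hamming distance, define
$$
\lambda(z)=\min_{z'}\ \psi(z')\,(1+\theta/2)^{\operatorname{dist}(z,z')}.\tag{6}
$$
The mechanism computes an estimate $\hat\lambda(z)\in[0,1]$ with $\mathbb E|\hat\lambda(z)-\lambda(z)|\le\tau$.

Fix one feed $x_0$ returned by $G$ during training. The final rule $M^*$ runs $D(z)$ with probability $\epsilon$. Otherwise, it runs $C(z)$ with probability $\hat\lambda(z)$ and displays $x_0$ with the remaining probability.

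## 4 Guarantees of the Transformation

We first state the results. Complete proofs are in the appendices. Guarantees (ii) and (iii) average over truthful reports and all coins, including those used in training.

**Theorem 1 (Arbitrary bounded preferences).** *In the general model, for every $\epsilon\in(0,1/2)$ there is a transformation with running time*
$$
\exp\Big(\big(k\,\epsilon^{-1}\log n\big)^{2^{O(k/\epsilon)}}\Big)
$$
*such that, for every generator $G$:*

*(i) for every outcome of training, the mechanism is exactly DSIC and IR, and all transfers are at least $-\epsilon$;*

*(ii) its expected advertiser welfare is at least $W(G)-\epsilon n$;*

*(iii) the law of its feed is within total variation distance $\epsilon$ of the law of $G$'s feed.*

**Theorem 2 (Algorithmic equivalence for per-click bidders).** *In the click model, for every $\epsilon\in(0,1/2)$ there is a transformation with running time $\exp(\mathrm{poly}(\log n,1/\epsilon))$ such that, for every generator $G$:*

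*(i) for every outcome of training, the mechanism is exactly DSIC and IR, and its expected transfers are the Myerson transfers;*

*(ii) its interim curves $y_i$ satisfy $\int_0^1|y_i-\bar g_i|\le\epsilon$ for every advertiser $i$;*

*(iii) the law of its feed is within total variation distance $\epsilon$ of the law of $G$'s feed.*

By (iii), if organic welfare lies in $[0,H]$, its expectation changes by at most $\epsilon H$.

Ironing does not decrease expected benefit [2]. Under Theorem 2, an advertiser with a finite mean therefore loses at most $\int_{1-\epsilon}^1F_i^{-1}(u)\,du$. This tends to zero with $\epsilon$ for all four priors tested in [1].

Taking $\epsilon$ to be a small multiple of $n^{-41/50}$ in the lower bound of [8] shows that an exponential dependence on some power of $1/\epsilon$ is necessary.

**Proof Idea.** The argument has five steps.

1. **Satisfying weighted averages of the constraints (Lemma 1).** Rotations preserve the prior and reduce a quadratic potential. Each round therefore terminates, even if its weights concentrate on very rare profiles.
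2. **Making violations small almost everywhere (Lemma 2).** Multiplicative weights leaves violations above $3\theta$ only on a set of probability about $2^{-Q}$.
3. **Creating strict incentives (Lemma 3).** Hypercontractivity turns the average slack of $A_0$ into slack of order $1/\sqrt Q$ outside a set of probability $2^{-Q}$.
4. **Fading out near the remaining violations (Lemmas 4 and 5).** This slack lets us switch the candidate rule off gradually, over a distance of order $\sqrt Q\log n$. Enlarging the exceptional set by that distance multiplies its probability by $\exp(O(\sqrt Q\log^2n))$, which $2^{-Q}$ outweighs for polylogarithmic $Q$. This step replaces free disposal.
5. **Finding the cells (Lemma 6).** Types that we cannot strictly separate must be treated identically. If doing so loses welfare, the random choices inside the rule reveal a way to separate them, and we refine the cells. In the click model, ironing supplies the cells directly.

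## 5 Discussion and Conclusion

With known independent priors, a feed generator can be trained on bids without regard to incentives and made exactly truthful in expectation afterwards. For per-click bidders, or for a fixed number of types with bounded benefits, this takes quasi-polynomial time at any fixed additive accuracy. It requires no assumption on the externalities.

These are complexity results, and the exponents are far too large for deployment. The incentive guarantee averages over serving-stage coins, whereas MIRT is truthful for each sampled range. The loss $\epsilon n$ is informative when welfare is proportional to the number of advertisers.

We do not settle whether polynomial time is possible, or the multiplicative question for arbitrary priors raised in [7, 8].

## Appendix A: Lemmas Common to Both Theorems

We prove both theorems with errors $O(\epsilon)$. Rescaling $\epsilon$ by an absolute constant gives the statements.

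Call training *accurate* if all its estimates meet their stated tolerances. Each estimate is a mean of bounded independent samples. The number of estimates and their inverse tolerances are within the claimed time bounds. By Hoeffding's inequality and a union bound, we can make training accurate with probability at least $1-\epsilon$ within those bounds.

It therefore suffices to prove (ii) and (iii) for accurate training. Part (i) and the time bounds will not use accuracy.

Define the potentials
$$
\Psi_i(M)=\sum_{f\in\mathcal F_i}\mathbb E_{z\sim\pi}\big[f(M(z))^2\big]\in[0,k].
$$

**Lemma 1 (Rotations).** *Let $M'$ apply a rotation along a test $\phi$ for advertiser $i$, with weight $\alpha$, and then run $M$.*

*(a) The rotation preserves $\pi$. For $z\sim\pi$ and each $i'\ne i$, the joint law of $z_{i'}$ and the feed is the same under $M$ and $M'$.*

*(b) No advertiser's potential increases, and $\Psi_i(M)-\Psi_i(M')\ge\frac\mu2\,\mathbb E[\alpha\Delta_\phi(M)^2]$.*

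*Proof.* Conditional on $z_{-i}$, each $c_j$ sends and receives mass $\mu\alpha/2$. No other coordinate changes. This proves (a).

Let $z'$ be the rotated profile. Since $z'\sim\pi$, every bounded $f$ satisfies
$$
\mathbb E\,f(M(z))^2-\mathbb E\,f(M'(z))^2=\mathbb E\operatorname{Var}\big(f(M(z'))\mid z\big)\ge0.
$$
Let $d_j$ be the $j$th bracket in (1). When $z_i=c_j$, the rotation moves with probability $p=\mu\alpha/(2\pi_i(c_j))\le1/2$. The conditional variance for $f_j$ is then $p(1-p)d_j^2\ge pd_j^2/2$. Hence $\Psi_i$ falls by at least $\frac\mu4\mathbb E[\alpha\sum_jd_j^2]$. Finally, $\sum_jd_j^2\ge\ell\Delta_\phi^2\ge2\Delta_\phi^2$. ∎

In particular, under the prior every $M_s$, and hence $\bar M$, has exactly the feed law of $G$.

In accurate training, a test triggers a rotation only if $\mathbb E[\alpha(\Delta_\phi+\theta)]\le-\eta/4$, where $\alpha$ is the weight (5). Since $\Delta_\phi\geq-1$, this and Cauchy–Schwarz give
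$$
\mathbb E\alpha\ge\eta/4,\qquad \mathbb E[\alpha\Delta_\phi]\le-\theta\,\mathbb E\alpha,\qquad \mathbb E[\alpha\Delta_\phi^2]\ge\theta^2\,\mathbb E\alpha.\tag{7}
$$

**Lemma 2 (Violations are small and rare).** *Suppose training is accurate and every round uses fewer than $N$ rotations. Then every test satisfies $\Pr_{z_{-i}}[\Delta_\phi(\bar M)<-3\theta]\le2\cdot2^{-Q}$.*

*Proof.* Fix $\phi$. Put $w_s=\prod_{s'<s}(1-\theta\Delta_\phi(M_{s'}))$ and $\Phi_s=\mathbb Ew_s$. The weight (5) is $2^{1-s}w_s$, so the stopping condition gives
$$
\mathbb E[w_s(\Delta_\phi(M_s)+\theta)]\ge-2^S\eta=-\theta .
$$
Thus $\Phi_{s+1}+1\le(1+\theta^2)(\Phi_s+1)$. As $\Phi_1=1$, we get $\Phi_{S+1}\le2e^{\theta^2S}$.

For $|y|\le1/2$ we have $\ln(1-y)\ge-y-y^2$. Therefore
$$
w_{S+1}\ge\exp\big(-\theta S\Delta_\phi(\bar M)-\theta^2S\big).
$$
Wherever $\Delta_\phi(\bar M)<-3\theta$, this exceeds $e^{2\theta^2S}$. Markov's inequality bounds the probability by $2e^{-\theta^2S}\le2\cdot2^{-Q}$. ∎

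Let $T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. We use the General Hypercontractivity Theorem [14, Chapter 10]. On a finite product space whose coordinate atoms all have probability at least $\mu$, it states that
$$
\|T_{\rho'}h\|_Q\le\|h\|_2\qquad\text{for }Q>2\text{ and }0\le\rho'\le\mu^{1/2-1/Q}/\sqrt{Q-1}.
$$
We also use the standard facts that $T_{ab}=T_aT_b$, and that $\|T_ah\|_2\le a\|h\|_2$ when $\mathbb Eh=0$.

**Lemma 3 (Slack).** *Under (2), every test satisfies $\Pr_{z_{-i}}[\Delta_\phi(M_0)<\rho\gamma/2]\le2^{-Q}$.*

*Proof.* Put $h(z_{-i})=\Delta_\phi(A_0;z_{-i})$. By (T2), the event that $z_i$ is resampled contributes zero. Hence $\Delta_\phi(M_0)=\rho\,T_\rho h$. Taking $\rho'=\sqrt{\mu/Q}$ gives
$$
\|T_\rho h-\mathbb Eh\|_Q\le\|T_{\gamma/4}(h-\mathbb Eh)\|_2\le\gamma/4 .
$$
Since $\mathbb Eh\ge\gamma$, Markov's inequality for the $Q$th moment gives $\Pr[T_\rho h<\gamma/2]\le2^{-Q}$. ∎

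**Lemma 4 (Exactness).** *Under (3), for any candidate rule $C$, we have $\Delta_\phi(M^*;z_{-i})\ge\tau$ for every test and every $z_{-i}$.*

*Proof.* From (6), $\tau\le\lambda\le\psi\le1$. By the triangle inequality, the values of $\lambda$ at adjacent profiles differ by a factor of at most $1+\theta/2$.

Consider the rule $C^\lambda=\lambda C+(1-\lambda)x_0$. Fix $\phi$ and $z_{-i}$, and call the profiles $(\cdot,z_{-i})$ the *line*.

Suppose $\Delta_\phi(C;z_{-i})\ge\theta$, and let $\lambda_*$ be the minimum of $\lambda$ on the line. On the line, $C^\lambda$ is within total variation $\theta\lambda_*/2$ of $\lambda_*C+(1-\lambda_*)x_0$. By (T1)–(T3),
$$
\Delta_\phi(C^\lambda)\ge\lambda_*\Delta_\phi(C)-\theta\lambda_*\ge0.
$$

Suppose instead that $\Delta_\phi(C;z_{-i})<\theta$. Then $\operatorname{mar}<\theta$ on the whole line, so $\lambda=\tau$ there. Hence $\Delta_\phi(C^\lambda)=\tau\Delta_\phi(C)\ge-\tau$.

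Using $\hat\lambda$ in place of $\lambda$ costs at most $2\tau$ by (T3). Therefore $\Delta_\phi(M^*)\ge-3\tau+\epsilon\gamma/n=\tau$. ∎

**Lemma 5 (Cost and closeness).** *Training and running $M^*$ take $\exp(\mathrm{poly}(\Lambda))$ operations and calls to $G$, $A_0$ and $D$. Under (2) and the hypotheses of Lemma 2,*
$$
\mathbb E_{z\sim\pi}\,d_{\mathrm{TV}}\big(M^*(z),\bar M(z)\big)\le4\epsilon .
$$

*Proof.* A run of $M_s$ has at most $N$ rotations, and each needs at most $kS$ runs of earlier rules. Its cost is therefore $(nkSN)^{O(S)}=\exp(\mathrm{poly}(\Lambda))$. Training uses $\exp(\mathrm{poly}(\Lambda))$ such runs.

We have $(1+\theta/2)^r\ge1/\tau$. Any term of (6) whose distance factor is at least $1/\tau$ is at least $1$. We may thus restrict (6) to distance at most $r$ and cap the distance factor at $1/\tau$, without changing $\lambda$.

The resulting formula involves $(nk)^{O(r)}J$ test values and is $1/(\tau\theta)$-Lipschitz in them. Estimating them with expected maximum error $\tau^2\theta$ gives the required $\hat\lambda$ within the time bound.

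By Lemmas 2 and 3, outside a set $E$ of probability at most $3J2^{-Q}$,
$$
\operatorname{mar}(z)\ge\epsilon\rho\gamma/2-3\theta=3\theta,
$$
and so $\psi(z)=1$. Hence $\lambda(z)=1$ unless $z$ is within distance $r$ of $E$.

Allowing one specified coordinate to vary multiplies the probability of a set by at most $1/\mu$. Enlarging a set by distance one therefore multiplies it by at most $n/\mu$. By (4), $\Pr[\lambda<1]\le\epsilon$.

Four things separate $M^*$ from $\bar M$: the rule $D$, the error in $\hat\lambda$, the event $\lambda<1$, and the rule $M_0$. Each contributes at most $\epsilon$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Removing rare types

Replace each report, independently with probability $\epsilon$, by a uniform type. Every type then has probability at least $\mu=\epsilon/k$.

Define a generator for this new prior by drawing the original types from their posterior and running $G$. It has the same feed law as $G$ and welfare at least $W(G)-\epsilon n$.

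Given a mechanism for the new prior, apply the replacement and run that mechanism, charging nothing to replaced advertisers. This preserves DSIC, IR and the feed law, and loses at most another $\epsilon n$. We may therefore assume $\pi_i(a)\ge\mu$ for all $i$ and $a$.

### B.2 Welfare loss reveals a separation

Let $\bar v_i(c,x)$ be the prior average of $v_i(a,x)$ over $a\in c$. Under a rule $M$, advertiser $i$ has expected benefit $W_i(M)=\mathbb E\,\bar v_i(z_i,M(z))$.

We implement a rotation along $(a_1,\dots,a_\ell)$ as follows. With probability $\alpha(z_{-i})$, draw a *label* $\omega\sim\pi_i(\cdot\mid z_i)$. If $\omega=a_j$, move to $c_{j+1}$ with probability $\mu/(2\pi_i(a_j))$. This has the transition probabilities of Section 3.1. The base rule also draws one label per advertiser, which it passes to $G$.

Consider a run of $M_s$ on $z\sim\pi$, with output feed $X$. For each advertiser $i$ and cell $c$, prepare a stack of independent labels $\omega_{i,c,1},\omega_{i,c,2},\dots$ with law $\pi_i(\cdot\mid c)$. The run takes its labels from these stacks in order. Recursive calls that produce the coins (5) use separate randomness. Set
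$$
B=1+\frac{2k}{\mu\theta^2},\qquad m=\lceil(2kB/\epsilon)^2\rceil,\qquad\delta=\frac{\epsilon}{km}.
$$

**Lemma 6 (Loss reveals a separation).** *In accurate training, every round uses fewer than $N$ rotations. Suppose also that $W_i(M_s)<W_i(G)-\epsilon$. Then there are a cell $c$, an index $j\le m$, and types $a,b\in c$ such that $d(a)-d(b)\ge\delta$. Here*
$$
d(t)=v_i(t,y_a)-v_i(t,y_b),
$$
*and $y_a$ denotes the law of $X$ given $\omega_{i,c,j}=a$.*

*Proof.* By Lemma 1 and (7), the sum of $\mathbb E\alpha$ over advertiser $i$'s rotations is at most $2k/(\mu\theta^2)$. Each term is at least $\eta/4$, which gives the first claim. The profile entering each rotation has law $\pi$, so advertiser $i$ uses at most $B$ labels in expectation.

*Accounting for the loss.* Rotations for other advertisers leave $W_i$ unchanged, by Lemma 1(a). Consider a rotation for $i$ that changes $M$ to $M'$. Let $z$ be the profile entering it, and let $I$ indicate that it draws a label $\omega$. Then
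$$
\begin{aligned}
W_i(M')+\mathbb E\big[I\,(v_i(\omega,X)-\bar v_i(z_i,X))\big]
&=\mathbb E\big[(1-I)\bar v_i(z_i,X)+I\,v_i(\omega,X)\big]\\
&=W_i(M)-\tfrac{\mu\ell}{2}\,\mathbb E[\alpha\Delta_\phi(M)]\\
&\ge W_i(M).
\end{aligned}
$$
For the second equality, the expectation would be $W_i(M)$ if no move occurred. Given $z_{-i}$, a move with label $a_j$ has probability $\mu\alpha/2$, and it changes the expectation by minus the $j$th bracket in (1). The inequality follows from (7).

The base rule satisfies the similar identity $W_i(A)+\mathbb E[v_i(\omega,X)-\bar v_i(z_i,X)]=W_i(G)$.

Every stage of $M_s$ receives a profile with law $\pi$, so all these expectations may be taken in one run of $M_s$. Let $\nu_c$ be the number of labels used from stack $(i,c)$. Summing gives
$$
W_i(G)-W_i(M_s)\le\sum_c\mathbb E\sum_{j\le\nu_c}\big(v_i(\omega_{i,c,j},X)-\bar v_i(c,X)\big).\tag{8}
$$

*Late labels.* For a fixed $c$, the terms with $j>m$ sum to $\sum_{a\in c}v_i(a,X)R_a$, where
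$$
R_a=\sum_{m<j\le\nu_c}\big(\mathbf 1[\omega_{i,c,j}=a]-\pi_i(a\mid c)\big).
$$
The event $\nu_c\ge j$ is determined by the earlier labels in this stack and the randomness outside it. Thus $R_a$ is a sum of martingale differences, and $\mathbb ER_a^2\le\mathbb E\nu_c\le B$.

Also, $R_a=0$ unless $\nu_c>m$, which has probability at most $B/m$. Cauchy–Schwarz gives $\mathbb E|R_a|\le B/\sqrt m$. Over all cells, the late labels contribute at most $kB/\sqrt m\le\epsilon/2$ to (8).

*Early labels.* On the event $\nu_c<j$, the label $\omega_{i,c,j}$ is never read. Conditional on that event and on $X$, it still has law $\pi_i(\cdot\mid c)$. The $(c,j)$ term of (8) therefore equals
$$
\kappa_{c,j}=\mathbb E\big[v_i(\omega_{i,c,j},X)-\bar v_i(c,X)\big].
$$
If the loss exceeds $\epsilon$, then some $\kappa_{c,j}$ with $j\le m$ exceeds $\epsilon/(2km)=\delta/2$. Symmetrizing gives
$$
\kappa_{c,j}=\frac12\sum_{a,b\in c}\pi_i(a\mid c)\pi_i(b\mid c)\big[v_i(a,y_a)-v_i(a,y_b)-v_i(b,y_a)+v_i(b,y_b)\big].
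$$
Hence one of these brackets is at least $\delta$. ∎

### B.3 Refining the cells

Training runs in phases, and each phase executes Section 3.2. The first phase has one cell per advertiser and no tests. It uses $\gamma=1$ and $A_0=D=x_0$.

After a phase, we form an empirical version $\hat y_a$ of each lottery in Lemma 6, for all $s$, $i$, $c$, $j\leq m$ and $a\in c$. To sample it, we fix the label in question and run $M_s$ on a fresh profile. We require tolerance $\delta/(16k)$ for every $v_i(t,\hat y_a)$. The resulting $\hat d$ is then within $\delta/(8k)$ of $d$.

Call advertiser $i$ *splittable in $M_s$* if some choice of $(c,j,a,b)$ has $\hat d(a)-\hat d(b)\ge\delta/2$. Fix one such choice. There are only $k$ values of $\hat d$, so some set of types $H_i$ contains $a$, omits $b$, and satisfies
$$
\min_{t\in H_i}\hat d(t)-\max_{t\notin H_i}\hat d(t)\ge\frac{\delta}{2k}.\tag{9}
$$
In accurate training, the same gap for $d$ is at least $\delta/(4k)$.

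If every $M_s$ has fewer than $\epsilon n$ splittable advertisers, training ends. Otherwise, choose an $M_s$ with at least $\epsilon n$ of them, refine their cells by the sets $H_i$, and start a new phase. Each refinement adds at least $\epsilon n$ cells, so there are at most $P=\lceil k/\epsilon\rceil$ phases.

The new phase uses
$$
\gamma_{\rm new}=\frac{\mu\delta}{4k^2P}.
$$
Since $\delta\le\theta\le\gamma$ within each phase, the values of $\delta$ decrease from phase to phase. It remains to supply $A_0$ and $D$.

**The rule $A_0$.** Each refinement defines a rule $Y$, which remains well defined on all later partitions. For each advertiser $i$ split in that refinement, $Y$ draws her designated label $\omega_{i,c,j}$ from
$$
\pi_i(\cdot\mid c)+\mu\big(\mathbf 1[z_i\subseteq H_i]-\pi_i(H_i)\big)(\mathbf 1_a-\mathbf 1_b).
$$
It then runs the chosen $M_s$ on a fresh prior profile, with all other randomness fresh.

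The displayed expression is a probability distribution, and its average over $z_i$ is $\pi_i(\cdot\mid c)$. After averaging over $z_{-i}$, the other advertisers' labels therefore have their original independent laws. For a test $(a_1,\dots,a_\ell)$ of a split advertiser $i$, this gives
$$
\mathbb E\,\Delta_\phi(Y)=\frac\mu\ell\sum_{h=1}^\ell d(a_h)\big(\mathbf 1[a_h\in H_i]-\mathbf 1[a_{h+1}\in H_i]\big).\tag{10}
$$
A cycle leaves $H_i$ as often as it enters. In accurate training, (10) is thus nonnegative. It is at least $\mu\delta/(4k^2)$ if the cycle meets both $H_i$ and its complement. For advertisers who were not split, every test has value zero.

Any two distinct cells are separated by some past refinement. The uniform mixture $A_0$ of the past rules $Y$ therefore satisfies (2) with $\gamma_{\rm new}$.

**The rule $D$.** Choose a past refinement and an advertiser $i$ uniformly. If she was not split then, display $x_0$. Otherwise, draw from the stored lottery $\hat y_a$ if $z_i\subseteq H_i$, and from $\hat y_b$ if not.

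For this component, the calculation (10) holds at every $z_{-i}$, with $\hat d$ in place of $d$ and without the factor $\mu$. Components for other advertisers contribute zero. By (9), every test of $D$ has value at least $\delta/(2k^2Pn)\ge\gamma_{\rm new}/n$. Thus (3) holds **whether or not training was accurate**.

### B.4 Completing the proof

We serve the rule $M^*$ of the last phase.

*Running time.* We may take $J=n(k+1)^k$. In the first phase, $\Lambda\le(k\epsilon^{-1}\log n)^{O(1)}$. Each later $\Lambda$ is at most a fixed power of the previous one. Lemma 5 and the bound of $P$ phases give the stated time.

*Welfare and feed law.* Suppose training is accurate. By Lemma 6, an advertiser who is not splittable in $M_s$ loses at most $\epsilon$. Fewer than $\epsilon n$ advertisers are splittable, and each of them loses at most $1$. Hence $W(\bar M)\ge W(G)-2\epsilon n$. Lemmas 1(a) and 5 now give (ii) and (iii).

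*Transfers.* An advertiser with one cell has no influence and pays nothing. For any other advertiser $i$, fix $z_{-i}$ and write $V(a,c)=v_i(a,M^*(c,z_{-i}))$. Following [16], give the arc $c\to c'$ length
$$
\min_{a\in c}\,[V(a,c)-V(a,c')].
$$
By Lemma 4, every simple cycle has mean length at least $\tau$. Subtracting $\tau$ from each arc leaves no negative cycle. Shortest-path potentials then give prices $p$ with
$$
V(a,c)-p_c\ge V(a,c')-p_{c'}+\tau\qquad(a\in c,\ c'\ne c).\tag{11}
$$

The mechanism estimates the table $V$ by independent runs that do not use $i$'s report. It takes enough samples that the maximum error $e$ satisfies $\mathbb Ee\le\tau/4$. It then computes prices $\hat p$ that maximize the smallest gap in (11) for the estimated table. This is a minimum mean cycle computation. It normalizes the lowest price to $-\tau$ and charges $\hat p_{z_i}$. These steps stay within the time bound.

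The optimal gap for the estimated table is at least $\tau-2e$. The true gaps under $\hat p$ are therefore at least $\tau-4e$, which has nonnegative expectation. Reports in the same cell are treated identically. The mechanism is thus exactly DSIC.

Comparing with the cheapest cell shows that truthful utility, conditional on the estimated table, is at least $\tau-4e$. This proves IR. ∎

## Appendix C: Proof of Theorem 2

Map a bid $b$ to a uniform quantile in $[F_i(b^-),F_i(b)]$. This map is monotone in $b$, and it sends a truthful bid to a uniform point of $[0,1]$. Set
$$
k=\lceil\epsilon^{-2}\rceil,\qquad\mu=1/k,\qquad\gamma=1/(8k^2),\qquad J=nk .
$$

**Choosing the cells.** Divide $[0,1]$ into $k$ equal intervals. Using equally many samples from $G$ for each interval, estimate the mean of $g_i$ on it within $1/(4k^2)$. Iron the resulting step function to obtain $h_i$.

Start with the maximal intervals on which $h_i$ is constant. On each, $h_i$ equals the empirical mean. While two adjacent intervals have empirical means less than $1/k^2$ apart, merge them. The remaining intervals are the cells. There are fewer than $k$ merges, so they change the step function by at most $1/k$ in total.

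Suppose training is accurate. The indefinite integrals of $g_i$ and of its estimate differ by at most $2/k$ uniformly, and so do their convex minorants. Both $h_i$ and $\bar g_i$ are nondecreasing with values in $[0,1]$. In an integration by parts, the boundary term is at most $2/k$ and $h_i-\bar g_i$ has total variation at most $2$. Hence
$$
\int_0^1(h_i-\bar g_i)^2\le\frac6k .
$$
The interim click rates of the base rule $A$, viewed as a step function on cells, are therefore within $O(\epsilon)$ of $\bar g_i$ in $L_1$.

**The auxiliary rules.** In accurate training, adjacent cells have true means at least $1/(2k^2)$ apart. Every test of $A$ thus has mean at least $2\gamma$, and $A_0=A$ satisfies (2).

Let $D$ choose an advertiser $i$ uniformly and display a uniformly chosen stored sample from her cell. Adjacent empirical means are at least $1/k^2$ apart by construction. Hence (3) holds for every outcome of training.

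**Compensated rotations.** Suppose a test with weight $\alpha$ triggers a rotation on the current rule $M$. Put
$$
\beta_1=\mathbb E\Delta_\phi(M),\qquad\beta_2=-\mathbb E[\alpha\Delta_\phi(M)].
$$
Estimate both within $\zeta=\gamma/(2N)$ and clip the estimates to $[0,1]$. Perform the rotation with weight
$$
\alpha'=(\hat\beta_1\alpha+\hat\beta_2)/2 .
$$

We claim that, in accurate training, each rotation changes every interim click rate by at most $\zeta$. Suppose this holds for the earlier rotations of the round. Their total effect is at most $N\zeta=\gamma/2$, so $\beta_1\ge3\gamma/2$. Also $\beta_2\ge0$ by (7). Clipping therefore does not increase either error, and
$$
\big|\mathbb E[\alpha'\Delta_\phi]\big|=\tfrac12\big|\hat\beta_2\beta_1-\hat\beta_1\beta_2\big|\le\zeta .
$$
The interim rate of either cell $c$ in the test changes by $\pm\frac{\mu}{\pi_i(c)}\mathbb E[\alpha'\Delta_\phi]$. Advertiser $i$'s other cells are unaffected, and so are the other advertisers by Lemma 1(a). This proves the claim.

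It also follows that $\hat\beta_1\ge\gamma$, so $\alpha'\ge\gamma\alpha/2$. By Lemma 1(b) and (7), each rotation lowers $\sum_i\Psi_i$ by at least $\mu\gamma\theta^2\eta/16$. Every round therefore uses fewer than $N$ rotations.

**Interim curves, feed law and time.** The interim rates of every $M_s$, and hence of $\bar M$, are within $\gamma/2$ of those of $A$. By Lemma 5, the interim step function of $M^*$ is within $O(\epsilon)$ of $\bar g_i$ in $L_1$.

The curve $y_i$ averages this step function over the quantile interval of each atom of $F_i$. On such an interval $\int_0^u g_i$ is affine, so its convex minorant is affine and $\bar g_i$ is constant. The averaging therefore cannot increase the $L_1$ error. This proves (ii).

Lemmas 1(a) and 5 give (iii). Lemma 5 also gives the running time, since $\Lambda=\mathrm{poly}(\log n,1/\epsilon)$.

**Transfers.** Fix any outcome of training and any opposing bids. By Lemma 4, advertiser $i$'s expected click rate $\chi(b_i)$ is nondecreasing in her bid.

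Let $x$ be the displayed feed. As in [18], draw $U$ uniformly from $[0,1]$ and obtain $x'$ from an independent run on $(Ub_i,b_{-i})$. Charge $b_i\big(q_i(x)-q_i(x')\big)$. The expected transfer is
$$
b_i\chi(b_i)-\int_0^{b_i}\chi(b)\,db .
$$
This is the Myerson transfer, which makes any nondecreasing $\chi$ truthful [17]. A truthful advertiser has utility $b_iq_i(x')\ge0$, so the mechanism is also IR. This proves (i). ∎
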